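# Black-box Optimization with Unknown Constraints via Deep Neural Networks: The Optimal Trade-off between Regret, Violation and Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Expensive black-box experiments are often run in parallel batches, under constraints that must be learned along the way. The Neural-CBO theorem bounds cumulative positive regret and cumulative violation by $\mathcal O(\gamma_T\sqrt T)$, using $T$ sequential rounds of feedback. We give an algorithm, based on ReLU networks of width linear in $T$, that bounds both by $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ using only $\tilde{\mathcal O}((T/\gamma_T)^{1/4})$ batches. It also bounds the violation of every single query, and it needs no Slater condition. On the sphere $\mathbb S^{d-1}$ we prove matching lower bounds, which determine the trade-off between regret, violation and batches up to logarithms. In particular, the optimal rate $T^{1-1/(2d)}$ takes $\tilde\Theta(T^{1/(4d)})$ batches, whereas $\mathcal O(\log\log T)$ suffice without constraints.

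## 1 INTRODUCTION

Many design problems ask for the minimum of a function that can be observed only through noisy, costly experiments. In Constrained Black-box Optimization (CBO), feasibility must be learned from the same experiments. Practical methods use constrained expected improvement [Gardner et al., 2014] or augmented Lagrangians [Gramacy et al., 2016].

Guarantees for CBO are stated through the maximum information gain $\gamma_T$. Zhou and Ji [2022] treat violations that may cancel over time. Guo et al. [2022] and Xu et al. [2023] obtain $\mathcal O(\gamma_T\sqrt T)$ when they may not. Phan-Trong et al. [2025] replace Gaussian processes by deep ReLU networks, and their Theorem 4.2 states the same order for positive regret and violation. These algorithms wait for each observation before choosing the next query. Moreover, for the ReLU Neural Tangent Kernel (NTK) on the sphere, $\gamma_T\sqrt T$ is at least of order $T$.

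Unconstrained optimization is better understood. The rate $\tilde{\mathcal O}(\sqrt{T\gamma_T})$ is attained with kernels [Valko et al., 2013] and with networks [Kassraie and Krause, 2022], and is essentially optimal [Scarlett et al., 2017, Ma and Scarlett, 2026]. It takes $\Theta(\log\log T)$ batches [Li and Scarlett, 2022, Ma et al., 2026]. Gu et al. [2021] study batched neural bandits, and Lyu and Huang [2026] show that limited memory can force polynomially many batches. Liu et al. [2024] study guarantees that hold in every round.

We determine how much adaptivity unknown constraints require. Our contributions are the following.

- We propose a batched neural algorithm whose guarantee strengthens the Neural-CBO theorem in three ways: a smaller rate, far fewer rounds of feedback, and a bound on each query's violation (Theorem 4.2). It extends to general bounded kernels (Proposition 4.5).
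- We prove that on the sphere, regret $\bar R$, violation $\bar V$ and $M$ batches must satisfy $M^2\bar R\gtrsim(T/\bar V)^{2d}$. This holds even with adaptive batch sizes, a known objective and a known strictly feasible point. We also prove that our per-query bound is optimal (Theorem 4.3).
- We deduce the minimax rate as a function of the number of batches (Corollary 4.4).

## 2 PROBLEM SETTING

We consider
$$\min_{x\in\mathcal D}f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,K.$$
Here $d\ge2$ and $\mathcal D$ is a compact subset of $\{x\in\mathbb R^d:\rho\le\|x\|\le1\}$ for some $\rho>0$, as in Remark 4.3 of Phan-Trong et al. [2025]. We write $\bar x=x/\|x\|$. The problem is assumed feasible, with minimizer $x^*$ and value $f^*$.

The setting is **coupled**: a query $x_t$ returns noisy values of $f,c_1,\dots,c_K$. The $T$ queries are made in **batches**. The size and contents of a batch may depend only on earlier batches and on internal randomness.

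Throughout, $\delta\in(0,1)$ and $\ell=\log(2(K+1)T/\delta)$. Constants $C$ depend only on $d$, $\rho$ and the network depth $L$, and may change between occurrences. A tilde on $\mathcal O$ or $\Theta$ hides powers of $\ell$.

## 3 BATCHED NEURAL OPTIMIZATION WITH UNKNOWN CONSTRAINTS

### 3.1 THE NEURAL NETWORK FOR AN ARBITRARY FUNCTION $F$

Let $\tilde x=(x,\|x\|)/\sqrt2$. On the sphere, the extra coordinate is a first-layer bias. The network of width $m$ is
$$h^{(0)}=\tilde x,\qquad h^{(l)}=m^{-1/2}\,\mathrm{ReLU}(W^{(l)}h^{(l-1)}),\qquad a(x;W)=q^\top h^{(L)}.$$
The initial weights $W_0$ are independent standard Gaussians. The entries of $q$ are independent random signs and are not trained. Put $g(x)=\nabla_Wa(x;W_0)$.

We model a function $F$ with the lazy scaling of Chizat et al. [2019],
$$\hat a(x;\theta)=\omega^{-1}\big[a(x;W_0+\omega\theta)-a(x;W_0)\big].$$
Training starts at $U=I$, $\theta=0$ and uses each observation $(x,y)$ once, in a recursive least-squares step:
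$$U\leftarrow U+g(x)g(x)^\top,\qquad \theta\leftarrow\theta+\big(y-\hat a(x;\theta)\big)U^{-1}g(x).\tag{1}$$
The uncertainty at $x$ is $\sigma(x)=(g(x)^\top U^{-1}g(x))^{1/2}$.

### 3.2 NEURAL TANGENT KERNEL

**Definition 3.1.** Let $\kappa_0(p)=1-\arccos(p)/\pi$ and $\kappa_1(p)=p\kappa_0(p)+\sqrt{1-p^2}/\pi$. Set $p_0=\langle\bar x,\bar x'\rangle$ and $p_l=\kappa_1(p_{l-1})$. The NTK of the bias-free ReLU network with $L$ trained hidden layers is
$$k(x,x')=\|x\|\|x'\|\,2^{-L}\sum_{l=1}^Lp_{l-1}\prod_{j=l}^L\kappa_0(p_{j-1}).$$

Known bounds on norms and noise levels can be normalized to one by rescaling each function.

**Assumption 3.2.** The functions $f,c_1,\dots,c_K$ have norm at most one in the RKHS $\mathcal H_k$.

**Assumption 3.3.** (a) Given the past, each noise coordinate is $1$-sub-Gaussian. (b) The conditional law of the noise vector depends only on the current query.

Phan-Trong et al. [2025] assume only part (a). Proposition 4.5 removes part (b).

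### 3.3 MAXIMUM INFORMATION GAIN

Let $\gamma_u=\max_{x_1,\dots,x_u\in\mathcal D}\frac12\log\det(I+[k(x_i,x_j)]_{i,j})$. Let $N(r)$ be the least number of sets of diameter at most $r$ that partition $\{\bar x:x\in\mathcal D\}$, and define
$$\Gamma_u=\inf_{r>0}\{N(r)+ur\}.$$

**Lemma 3.4.** For every integer $u\ge1$, we have $1\le\Gamma_u\le C\min\{\gamma_u,u^{1-1/d}\}$.

For large enough constants $C_0,C_1$, set
$$\beta=C_0\ell^{3/2},\qquad e(u)=C_1\beta\ell\sqrt{\Gamma_u/u}.$$
Then $e(u)$ is nonincreasing, $\sqrt u\,e(u)$ is nondecreasing, and $e(T)\ge\beta/\sqrt T\ge2/\sqrt T$.

Fix a net $\mathcal X\subset\mathcal D$ of at most $(CT)^{2d}$ *candidates*. By Lemma A.1(a) and homogeneity, we can choose it so that every function of norm at most one changes by at most $1/T$ between a point and its nearest candidate.

**Condition 3.5.** The width satisfies $m\ge\max\{T,C\ell\}$. The scale $\omega>0$ is chosen after initialization so that
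$$|\hat a(x;\theta)-\langle g(x),\theta\rangle|\le1/T\quad\text{for all }x\in\mathcal X,\ \|\theta\|\le\beta\sqrt T.$$

On the event of Lemma A.2, every sufficiently small $\omega$ has this property.

### 3.4 THE ALGORITHM

The inputs are integers $n,Q\in[1,T]$. The first sets the tolerance for violation, and the second sets how much regret may be spent to save batches. Let
$$\epsilon_s=2^{-s},\qquad S=\min\{s\ge0:\epsilon_s\le2e(n)\},\qquad S'=\min\{s\ge0:\epsilon_s\le2e(T)\}.$$
Then $S\le S'\le\log_2T$. Each *level* $s\in\{1,\dots,S'\}$ has its own matrix $U$, uncertainty $\sigma_s$, and $K+1$ parameter vectors, all based on the same $W_0$.

To **examine** $x$ at level $s$, query $x$ and apply (1) at that level for as long as $\sigma_s(x)>\epsilon_s/\beta$. Then record the current predictions $\hat f_s(x),\hat c_{i,s}(x)$ and the *key*
$$\lambda_s(x)=\begin{cases}\max\{\lambda_{s-1}(x),\ \hat f_s(x)-\epsilon_s\}&\text{if }\max_i\hat c_{i,s}(x)\le\epsilon_s,\\ +\infty&\text{otherwise.}\end{cases}$$
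Initially $\lambda_0\equiv-1$. Ties are always broken by a fixed order on $\mathcal X$.

**Test$(\tau,Q')$.** For $s=1,\dots,S$, take the candidates that have a recorded key $\lambda_{s-1}(x)\le\tau$ but no level-$s$ key. Examine them at level $s$ in increasing order of $\lambda_{s-1}$. If a query falls due after this call has made $Q'$ queries, stop, keep all data, and report *exhausted*. If the loop finishes, report *passed* when some $\lambda_S(x)\le\tau$, and *refuted* otherwise.

**Search$([\tau^-,\tau^+],Q')$.** Run Test$(\tau^+,Q')$. If it is passed, end the entire search. If it is refuted, return. If it is exhausted, call Search on the left half of the interval and then on the right half, each with budget $2Q'$.

> **Algorithm 1** (halts after its $T$-th query)
>
> 1. Run Search$([-1,1],Q)$. If no test is passed, finish with an arbitrary batch.
> 2. Let $\lambda^\circ$ be the least recorded level-$S$ key. Run Test$(\lambda^\circ+2\epsilon_S,\infty)$ and set $Z_S=\{x:\lambda_S(x)\le\lambda^\circ+2\epsilon_S\}$.
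> 3. For $s=S+1,\dots,S'$, examine all of $Z_{s-1}$ at level $s$ in the fixed order. Set $Z_s=\{x\in Z_{s-1}:\hat f_s(x)\le\min_{Z_{s-1}}\hat f_s+\epsilon_s\}$.
> 4. Spend the remaining queries on one point of $Z_{S'}$.

The uncertainty $\sigma_s$ does not depend on observed values. Hence the queries at one level of one test form a single batch, with training and recording done afterwards in the same order. Each iteration of Step 3 is also one batch, as is Step 4.

Separate data for separate accuracy levels go back to Auer [2002] and Valko et al. [2013], and Step 3 is standard phased elimination. The unequal costs of thresholds that are too high and too low recall posted pricing [Kleinberg and Leighton, 2003]. Here, doubling the budget whenever the interval is halved keeps the cost of overshooting $f^*$ at most $2Q$ per depth. Sorting by keys lets all tests share data without widening the confidence intervals.

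**Lemma 3.6.** Under Assumptions 3.2 and 3.3 and Condition 3.5, with probability at least $1-\delta$:

- **(P1)** Every prediction recorded at level $s$ has error at most $\epsilon_s/2$.
- **(P2)** If level $s$ makes at least $u\ge1$ queries, then $\epsilon_s\le e(u)$.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

**Definition 4.1.** Let $M_T$ be the number of batches, and let
$$R_T^+=\sum_{t=1}^T[f(x_t)-f^*]^+,\qquad v_t=\max_i[c_i(x_t)]^+,\qquad V_T=\sum_{t=1}^Tv_t.$$

These dominate the regret and the per-constraint violations bounded by Phan-Trong et al. [2025].

### 4.2 MAIN RESULTS

**Theorem 4.2.** Under Assumptions 3.2 and 3.3 and Condition 3.5, with probability at least $1-\delta$, Algorithm 1 satisfies
$$R_T^+\le C\ell^{7/2}\sqrt{T\gamma_T}+C\ell Q,\qquad V_T\le C\ell^{7/2}\,T\sqrt{\gamma_n/n},\qquad M_T\le C\ell^{3/2}\big(1+\sqrt{n/Q}\big),$$
and, for every $t\le T$,
$$v_t\le C\ell^3\sqrt{\gamma_u/u}\qquad\text{with }u=\min\{t,Q,n\}.$$
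The bounds also hold with each $\gamma_j$ replaced by $j^{1-1/d}$. In particular, $n=T$ and $Q=\min\{T,\lceil\sqrt{T\gamma_T}\rceil\}$ give
$$R_T^+,\ V_T=\tilde{\mathcal O}\big(\sqrt{T\gamma_T}\big),\qquad M_T=\tilde{\mathcal O}\big((T/\gamma_T)^{1/4}\big).$$

The next theorem applies to all algorithms, neural or not.

**Theorem 4.3.** Let $\mathcal D=\mathbb S^{d-1}$ and $K=1$, with independent $\mathcal N(0,1)$ noise. Suppose that on every feasible instance satisfying Assumption 3.2, an algorithm achieves $R_T^+\le\bar R$, $V_T\le\bar V$ and $M_T\le M$ with probability at least $0.9$. Then:

(a) $\min\{\bar R,\bar V\}\ge C^{-1}T^{1-1/(2d)}$.

(b) $M^2\bar R\ge C^{-1}(T/\bar V)^{2d}$.

(c) Suppose the guarantee also includes $v_t\le\bar v$ for all $t>t_0$, for an integer $1\le t_0\le C^{-1}(T/\bar V)^{2d}$. Then $\bar v\ge C^{-1}\min\{t_0,\bar R\}^{-1/(2d)}$.

Given any targets $\bar R,\bar V\in[T^{1-1/(2d)},T]$, take $Q=\lceil\bar R\rceil$ and $n=\lceil(T/\bar V)^{2d}\rceil$. Theorem 4.2 then meets both targets and matches (b) and (c) simultaneously, up to logarithms.

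**Corollary 4.4.** In the setting of Theorem 4.3, let $\delta=0.1$ and $M\ge C\ell^{3/2}$. The best achievable value of $\max\{\bar R,\bar V\}$ with $M$ batches is
$$\tilde\Theta\Big(T^{1-\frac1{2d}}+T^{\frac{2d}{2d+1}}M^{-\frac2{2d+1}}\Big).$$
Thus $\tilde\Theta(T^{1/(4d)})$ batches are necessary and sufficient for the fully sequential rate.

**Proposition 4.5.**

(a) A variant of Algorithm 1 satisfies Theorem 4.2 without Assumption 3.3(b).

(b) Let $k$ be any kernel with $k(x,x)\le1$, and let $\mathcal X$ be a finite $1/T$-net in the kernel metric. Under Assumptions 3.2 and 3.3, Theorem 4.2's bounds in terms of information gain hold for kernel ridge surrogates, with $\gamma_u$ replaced by $1+\gamma_u$ and $\ell$ by $\ell+\log|\mathcal X|$.

**Remark 4.6.** Our width is linear in $T$, the order claimed for Neural-CBO. The algorithm differs: it does not use expected improvement, and its gradient step is preconditioned. It scans a candidate set of size exponential in $d$. The lower bounds concern positive regret, and we make no such claim for regret that may cancel over time.

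## 5 CONCLUSION

We gave a batched neural algorithm for CBO and showed that, on the sphere, its trade-off between regret, violation and batches is optimal up to logarithms. Unknown constraints raise the number of batches from doubly logarithmic to polynomial. The reason is that points with a worse objective cannot be explored heavily until the better points have been shown to be infeasible.

# Appendix

## A DETAILED THEORETICAL ANALYSIS

### A.1 PROOF OF MAIN RESULTS

#### A.1.1 Proof of Lemma 3.6

Condition on an initialization in the event of Lemma A.2.

**Property (P2).** Each level-$s$ query multiplies $\det U$ by $1+\sigma_s^2(x)>1+\epsilon_s^2/\beta^2$. After $u$ queries, Lemma A.2(b) gives
$$u\epsilon_s^2/(2\beta^2)\le\log\det U\le C\ell^2\Gamma_u.$$
This is (P2) for large $C_1$.

**A reference run.** Generate the noise of the $j$-th level-$s$ query from its location and an independent uniform variable $\upsilon_{s,j}$. By Assumption 3.3(b), this does not change the law of the run.

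Using the same variables, define a reference run with no budget and no horizon. For $s=1,\dots,S$, it examines all candidates with finite $\lambda_{s-1}$, in increasing order of that key. If some level-$S$ key is finite, it then forms $\lambda^\circ$ and $Z_S$ and performs Step 3. Every examination ends, since $j$ queries at $x$ give $\sigma_s^2(x)\le1/j$.

In the reference run, the list of level-$s$ queries and the positions at which predictions are recorded depend only on the variables $\upsilon_{s',j}$ with $s'<s$.

We claim that, at each level, the actual run performs an initial segment of the reference run. Suppose this is true so far, and that a test with threshold $\tau$ begins level $s$. All reference keys $\lambda_{s-1}(x)\le\tau$ have then been recorded. This is clear for $s=1$, and it passes from $s$ to $s+1$ because $\lambda_s\ge\lambda_{s-1}$. These candidates form an initial segment of the reference order at level $s$. So the test continues the reference list from where it was left.

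A passed test has recorded the least reference key at level $S$. Hence $\lambda^\circ$, $Z_S$ and Step 3 also agree, which proves the claim.

**Noise.** Consider a prediction at $x$ recorded after $j$ queries $x_1,\dots,x_j$ at its level. Write
$$G=[g(x_1),\dots,g(x_j)],\qquad U=I+GG^\top,\qquad w=G^\top U^{-1}g(x).$$
Then $\|w\|\le\sigma(x)$. In the reference run, conditionally on the lower levels, $w$ is fixed and the noise vector $\zeta\in\mathbb R^j$ has independent sub-Gaussian entries.

Take a union bound over levels, candidates, functions and rounds. With probability at least $1-\delta/2$, every recorded prediction has $|w^\top\zeta|\le C\sqrt\ell\,\sigma(x)$, and every actual observation has $|y|\le\beta$.

**Property (P1).** In the actual run, $j\le T$. Put $\Delta_i=\hat a(x_i;\theta_{i-1})-\langle g(x_i),\theta_{i-1}\rangle$. Update (1) gives
$$U_i\theta_i=U_{i-1}\theta_{i-1}+g(x_i)(y_i-\Delta_i),$$
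so $\theta_j=U^{-1}G(y-\Delta)$. Since $\|U^{-1}G\|\le1/2$, induction and Condition 3.5 give $\|\theta_i\|\le\beta\sqrt T$ and $|\Delta_i|\le1/T$ for all $i$.

Let $\theta_F$ be as in Lemma A.2(c), and put $b_i=F(x_i)-\langle g(x_i),\theta_F\rangle$. Since $m\ge T$, we have $\|b\|\le C\ell^{3/2}$. Moreover,
$$\langle g(x),\theta_j-\theta_F\rangle=-g(x)^\top U^{-1}\theta_F+w^\top(b-\Delta+\zeta).$$
By Cauchy–Schwarz, its absolute value is at most $\sigma(x)(\|\theta_F\|+\|b\|+\|\Delta\|+C\sqrt\ell)$. Adding the linearization and approximation errors at $x$, and taking $C_0$ large, we get
$$|\hat a(x;\theta_j)-F(x)|\le\frac\beta4\big(\sigma(x)+T^{-1/2}\big).\tag{2}$$
At level $s$ we have $\sigma(x)\le\epsilon_s/\beta$ and $\beta/\sqrt T\le e(T)<\epsilon_s$. This proves (P1). ∎

#### A.1.2 Proof of Theorem 4.2

We use only (P1), (P2), the net, the bounds $|f|,|c_i|\le1$, and the stated properties of $e$. Let $x^\circ$ be the candidate nearest to $x^*$. Three facts follow from (P1).

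- **(K1)** If $\lambda_s(x)\le\tau<\infty$, then $f(x)\le\tau+2\epsilon_s$ and $\max_ic_i(x)\le2\epsilon_s$. This includes $s=0$.
- **(K2)** Every finite key satisfies $\lambda_s(x)\le f(x)\le1$.
- **(K3)** Every recorded key of $x^\circ$ is at most $f^*$, because $1/T\le\epsilon_s/2$ for $1\le s\le S'$. So a test with $\tau\ge f^*$ that finishes its loop is passed, with $\lambda_S(x^\circ)\le f^*$ recorded.

By (K1), a level-$s$ query in a test with threshold $\tau$ satisfies
$$[f(x_t)-f^*]^+\le[\tau-f^*]^++4\epsilon_s,\qquad v_t\le4\epsilon_s.\tag{3}$$
Let $n_s$ be the total number of level-$s$ queries. By (P2) and the monotonicity of $ue(u)$,
$$n_s\epsilon_s\le Te(T)\ \text{ for }s\le S',\qquad n_s<n\ \text{ for }s\le S.\tag{4}$$
The second bound holds because $\epsilon_s>e(n)$ for $1\le s\le S$.

**The search tree.** A call at depth $j$ has interval length $2^{1-j}$ and budget $2^jQ$. It can be exhausted only if $2^jQ\le T$. Thus at most $\log_2T+2$ depths occur.

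If a call returns, the last test in its subtree had threshold $\tau^+$ and was refuted. By (K3), $\tau^+<f^*$. Therefore the root never returns. By induction over the calls, every call also has $\tau^-\le f^*$.

**Bound on the number of batches.** By (4), all tests together make at most $Sn$ queries. Put $A=Sn/Q$. At most $\min\{2^j,A2^{-j}\}$ tests at depth $j$ are exhausted. Splitting the sum over $j$ at $2^j=\sqrt A$ bounds their total by $4\sqrt A$.

Each exhausted test has at most two children. Including the root and Step 2, there are at most $2+8\sqrt A$ tests. Hence
$$M_T\le S\big(2+8\sqrt{Sn/Q}\big)+S'+1.$$

**Bound on cumulative regret.** In Step 1, the term $[\tau-f^*]^+$ in (3) is nonzero only for calls with $\tau^-\le f^*<\tau^+$. There is at most one such call per depth. It contributes at most $2^{1-j}\cdot2^jQ=2Q$.

Next, $\lambda^\circ\le f^*$. This is immediate if the passed threshold is at most $f^*$, and follows from (K3) otherwise. So a level-$s$ query in Step 2 costs at most $6\epsilon_s$, and $f\le f^*+4\epsilon_S$ on $Z_S$.

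We also have $\min_{Z_S}f\le f^*+1/T$. If $f^*\le\lambda^\circ+2\epsilon_S$, then $x^\circ\in Z_S$ by (K3). Otherwise a candidate with key $\lambda^\circ$ has $f<f^*$ by (K1).

By (P1), a minimizer of $f$ on $Z_S$ survives Step 3, and $f\le f^*+1/T+2\epsilon_s\le f^*+4\epsilon_s$ on each later $Z_s$. So a level-$s$ query in Step 3 costs at most $8\epsilon_s$, and a query in Step 4 costs at most $8e(T)$. With (4),
$$R_T^+\le8(S'+1)Te(T)+2Q(\log_2T+2).$$

**Bound on cumulative violation.** Steps 3 and 4 query only points of $Z_S$, where $v_t\le2\epsilon_S\le4e(n)$. By (3), (4) and $e(T)\le e(n)$,
$$V_T\le4(S+1)Te(n).$$

**Bound on each violation.** It remains to treat a round $t$ inside a test. Put $u=\min\{t,Q\}$.

The root test has threshold $1$. By (K2), once it begins level $s$, no examination at a lower level remains to be done. If it is passed, Step 2 makes no query. Therefore rounds $1,\dots,u$ all belong to the root test.

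Let $s$ be the level of round $u$. Round $t$ has level at least $s$. Some level $s'\le s$ contains at least $\lceil u/S\rceil$ of the first $u$ rounds. By (3) and (P2),
$$v_t\le4\epsilon_{s'}\le4e(\lceil u/S\rceil)\le4\sqrt S\,e(u).$$

Finally, substitute $S\le S'\le C\ell$ and $e(u)\le C\ell^{5/2}\sqrt{\Gamma_u/u}$, and apply Lemma 3.4. ∎

#### A.1.3 Proof of Theorem 4.3

We perturb instances by bumps, following Scarlett et al. [2017]. Call the event in the algorithm's guarantee *success*.

Let $b(x)$ be the square of the first coordinate of $x$. Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$. By Lemma A.1(c), there is a constant $\vartheta\in(0,1)$ such that every combination of $1$, $b$ and $\chi\circ b$ with coefficients in $[-\vartheta,\vartheta]$ has norm at most $\frac12$.

An *$\eta$-dip* is a function $2\eta\phi_{z,r}$ from that lemma, with $r=C\eta^2$ and $C$ so large that its norm is at most $\frac12$. For small $\eta$, each fixed region used below contains $N\ge C^{-1}\eta^{-2(d-1)}\ge10$ dips with disjoint supports $D_1,\dots,D_N$. For these, the bound in Lemma A.3 is at most
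$$C\sqrt{u\eta^{2d}}.\tag{5}$$
Let $\nu>0$ be a sufficiently small constant. The reference instance may be infeasible in (a) and (c), where it serves only to define the law $\mathbb P_0$.

**Part (a).** Let $\eta=\nu T^{-1/(2d)}$, and let $E_i$ be the event that more than $T/2$ queries lie in $D_i$. These events are disjoint. By (5) with $u=T$, some alternative $i$ has $\mathbb P_i(E_i)\le0.2$. Under it, success and $E_i^c$ occur together with positive probability.

Apply this to the reference $f=c=0$, subtracting dips from $f$. It gives $\bar R\ge\eta T$. Then apply it to the reference $f=0$, $c=\eta$, subtracting dips from $c$. It gives $\bar V\ge\eta T/2$.

**Reduction for (b) and (c).** By (a), we may enlarge $\bar R$ and $\bar V$ by constant factors so that both are at least $T^{1-1/(2d)}$. Put
$$\varepsilon=2\bar V/T,\qquad n=\varepsilon^{-2d}\le T.$$
Then $\bar R\ge n^{1-1/(2d)}=n\varepsilon$. We may assume $\varepsilon\le\nu$, since otherwise (b) is trivial and (c) is vacuous for large $C$. From now on, $f=\vartheta b$.

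**Part (b).** Let $J=\lfloor\nu\sqrt{n/\bar R}\rfloor$. If $J=0$, the claim follows from $M\ge1$. Otherwise $\bar R\le n$. Put
$$u=8J\bar R/\vartheta\le8\nu n/\vartheta<T/2,\qquad b_j=\frac14+\frac j{4J}\quad(0\le j\le J).$$
Let $\mu_j$ be the first batch by the end of which more than $u$ queries with $b(x)\ge b_j$ have been made, or $\infty$ if there is none. Then $\mu_0\le\dots\le\mu_J$.

The reference constraint is $c=\varepsilon-\vartheta\,\chi\circ b$. It is at most $-\vartheta/2$ where $b=1$, so this instance is strictly feasible. It equals $\varepsilon$ on $\{b\le\frac12\}$, so success allows at most $T/2$ queries there. Thus success implies $\mu_J\le M$.

Fix $j<J$ and let $E_j=\{\mu_j=\mu_{j+1}<\infty\}$. We show that $\mathbb P_0(E_j)\le0.2$.

The radius $r=C\varepsilon^2$ satisfies $rJ\le C\nu\varepsilon^{3/2}$, which is small. So the band $\{b_j\le b\le b_j+\frac1{8J}\}$ contains $N\ge\varepsilon^{-2(d-1)}/(CJ)$ disjoint $\varepsilon$-dips.

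Subtracting one of these from $c$ makes its center feasible. Every query with $b\ge b_{j+1}$ then has regret at least $\vartheta/(8J)$. Hence $E_j$ forces $R_T^+>\bar R$, and it has probability at most $0.1$ under each alternative.

Stop the run just before batch $\mu_j$ is observed. The stopped record determines the contents of that batch, and hence $E_j$. It contains at most $u$ observations from the band. Lemma A.3 gives
$$\mathbb P_0(E_j)\le0.1+\varepsilon\sqrt{u/N}\le0.1+CJ\sqrt{\bar R/n}\le0.1+C\nu\le0.2.$$

On success, $M$ is at least the number of strict increases in $\mu_0,\dots,\mu_J$. Therefore
$$M\ge\sum_{j<J}\mathbb P_0(\text{success}\setminus E_j)\ge0.7J\ge0.35\,\nu\sqrt{n/\bar R}.$$

**Part (c).** Assume $t_0\le\nu^{2d}n$, so that $t_0<T/2$. Put
$$u=\min\{t_0,2\bar R/\vartheta\},\qquad \eta=\nu u^{-1/(2d)}\in[\varepsilon,\nu],\qquad H=\{b\ge\tfrac34\}.$$
The reference constraint is $c=\varepsilon+(\eta-\varepsilon)\,\chi\circ b$. Let $A$ be the event that at most $u$ of the first $t_0$ queries lie in $H$.

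First subtract $\varepsilon$-dips supported in $\{b\le\frac14\}$. Every query in $H$ then costs regret at least $\vartheta/2$, so success implies $A$. Stopping after round $t_0$ and using (5) gives $\mathbb P_0(A)\ge0.8$.

Now subtract instead $\eta$-dips with supports $D_i\subset H$, and suppose $\bar v<\eta$. Let $E_i$ be the event that the first query in $H$ after round $t_0$ exists and lies in $D_i$.

Under alternative $i$, success implies $E_i$. Indeed, avoiding $H$ after round $t_0$ incurs violation at least $\varepsilon(T-t_0)>\bar V$, while a query in $H\setminus D_i$ has violation $\eta$. Thus $\mathbb P_i(A\setminus E_i)\le0.1$.

Stop before observing the first query in $H$ that either comes after round $t_0$ or raises the count of queries in $H$ above $u$. The stopped record determines $A\setminus E_i$. By (5), the average of $\mathbb P_0(A\setminus E_i)$ over $i$ is at most $0.2$. But the $E_i$ are disjoint, so this average is at least $0.8-1/N\ge0.7$. This contradiction shows $\bar v\ge\eta$. ∎

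#### A.1.4 Proof of Corollary 4.4

The lower bound is Theorem 4.3(a,b) with $\bar R=\bar V$. For the upper bound, put $M'=M/(C\ell^{3/2})\ge1$ with $C$ large, and choose
$$n=\min\big\{T,\lceil(TM'^2)^{2d/(2d+1)}\rceil\big\},\qquad Q=\lceil n/M'^2\rceil.$$
Theorem 4.2 gives at most $M$ batches. It bounds regret and violation by $\tilde{\mathcal O}(Tn^{-1/(2d)}+Q)$, which is the stated order. The two terms of that order are equal at $M=T^{1/(4d)}$. ∎

#### A.1.5 Proof of Proposition 4.5

By Section A.1.2, it suffices to verify (P1) and (P2).

**Part (a).** At level $s$, partition the directions into $N(r_s)$ cells of diameter at most $r_s=\epsilon_s^2/C$. For large $C$, each function varies by at most $\epsilon_s/4$ on a cell. Give each cell its own copy of $U$ and of the parameters, and use $\beta'=2\beta/\rho$ in the examination rule.

The first candidate $z$ taken up in a cell is examined as before. Each later candidate $x$ in that cell receives the predictions at $z$ multiplied by $\|x\|/\|z\|$, without any query. An interrupted examination is the next one resumed at its level, since by monotonicity of the keys no earlier-ranked candidate can appear later.

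Each copy therefore sees only $j(s,z)\le2\beta'^2/\epsilon_s^2$ queries at the single point $z$, and in effect averages them. Given the initialization and $(s,z)$, both this number and the weights $w$ are deterministic. The rounds involved are selected predictably. The martingale sub-Gaussian inequality and a union bound over $(s,z,F)$ thus give the noise bound in Section A.1.1.

For large $C_1$ we have $\beta'/\sqrt T\le e(T)$. So (2) bounds the error at $z$ by $\rho\epsilon_s/4$, and the error at $x$ is at most $\epsilon_s/2$. This is (P1).

If level $s$ makes at least $u$ queries, then $N(r_s)\ge u\epsilon_s^2/(2\beta'^2)$. Considering $r\le r_s$ and $r>r_s$ separately gives
$$\Gamma_u\ge\min\{N(r_s),ur_s\}\ge u\epsilon_s^2/(C\beta^2).$$
This is (P2).

**Part (b).** Use $g(x)=k(x,\cdot)$ and $\hat a(x;\theta)=\langle g(x),\theta\rangle$. Section A.1.1 applies with $\theta_F=F$, with $b=\Delta=0$, and with $\log\det U\le2\gamma_u$. It gives (P1) and (P2) for
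$$\beta=C\sqrt\ell,\qquad e(u)=2\beta\sqrt{(1+\gamma_u)/u}.$$
This $e$ has the required monotonicity. Indeed, $\gamma_u$ is nondecreasing. Also $\gamma_u/u$ is nonincreasing, by Szász's inequality $(\det A)^{u-1}\le\prod_i\det A_{-i}$ for a positive definite $u\times u$ matrix $A$, where $A_{-i}$ omits row and column $i$. ∎

### A.2 TECHNICAL LEMMAS

Every $F\in\mathcal H_k$ extends to the sphere with the same norm, and satisfies $F(x)=\|x\|F(\bar x)$. Likewise $g(x)=\|x\|g(\bar x)$. We can therefore work on the sphere.

**Lemma A.1.** Let $F$ have norm at most one in $\mathcal H_k(\mathbb S^{d-1})$.

(a) $|F|\le1$ and $|F(x)-F(x')|\le C\|x-x'\|^{1/2}$.

(b) For $w\sim\mathcal N(0,I_{d+1})$, there is a map $\psi$ with $\mathbb E\|\psi(w)\|^2\le C$ such that $F(x)=\mathbb E[\mathbf 1\{w^\top\tilde x\ge0\}\,\psi(w)^\top\tilde x]$.

(c) Smooth even functions belong to $\mathcal H_k$. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in the open unit ball, with $\phi(0)=1$. Put $\phi_{z,r}(x)=\phi(\frac{x-z}r)+\phi(\frac{x+z}r)$. If $r\le1$ and the open balls $B(\pm z_i,r)$ are disjoint, then
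$$\Big\|\sum_i\alpha_i\phi_{z_i,r}\Big\|_{\mathcal H_k}^2\le C\|\alpha\|^2/r.$$

*Proof.* We compare Maclaurin coefficients in $p=\langle x,x'\rangle$. Coefficientwise domination implies domination of kernels, and hence a bounded inclusion of their RKHSs.

Chen and Xu [2021, Theorem 7 and the proof of Theorem 1] show two facts. The $j$-th coefficient of the full bias-free NTK, which is $2^Lk+p_L$, is $O(j^{-3/2})$. The $j$-th coefficient of $k_E=e^{-\|x-x'\|}$ is asymptotic to a positive multiple of $j^{-3/2}$.

The coefficients of $k$ and $p_L$ are nonnegative. Those of $k_E$ are positive, as are the nonconstant coefficients of $1-\sqrt{1-p}$. Hence $k\preceq Ck_E$. Together with $k(x,x)=L2^{-L}\le1$, this gives (a).

The features in (b) have kernel $\tilde p\,\kappa_0(\tilde p)/2$, where $\tilde p=(1+p)/2$. All its coefficients are positive. The derivative of $\arcsin\tilde p$ is $(1-p)^{-1/2}(3+p)^{-1/2}$, whose coefficients are asymptotic to $1/(2\sqrt{\pi j})$. So this kernel has coefficients at least $C^{-1}(1+j)^{-3/2}$, and it dominates $k/C$. This gives (b).

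For (c), the summand $l=1$ shows that $k$ dominates $C^{-1}p\arcsin p$ coefficientwise. The even coefficients of the latter are of order $j^{-3/2}$ for $j\ge2$. Also $dp^2-1$ is a positive semidefinite kernel. So the even part of $k_E$ is dominated by $Ck$, and even functions satisfy $\|\cdot\|_{\mathcal H_k}\le C\|\cdot\|_{\mathcal H_{k_E}}$.

On $\mathbb R^d$, the RKHS of $k_E$ is the Sobolev space $H^{(d+1)/2}$, with an equivalent norm [Wendland, 2005, Chapter 10]. This covers smooth even functions. For $\Phi=\sum_i\alpha_i\phi_{z_i,r}$, Cauchy–Schwarz in the Fourier domain and disjointness give
$$\|\Phi\|_{H^{(d+1)/2}}^2\le\|\Phi\|_{L^2}\|\Phi\|_{H^{d+1}}\le Cr^{d/2}r^{d/2-d-1}\|\alpha\|^2=C\|\alpha\|^2/r.\qquad∎$$

*Proof of Lemma 3.4.* Clearly $\Gamma_u\ge1$. Taking $r=u^{-1/d}$ gives $\Gamma_u\le Cu^{1-1/d}$, and taking $r=2$ gives $\Gamma_u\le3u$.

Now put $r=\Gamma_u/(4u)<1$, so that $N(r)\ge\frac34\Gamma_u$. A maximal $r/2$-separated set of directions has at least $N(r)$ points. The sphere is a union of $C$ sets of diameter at most one. So we can keep $N'$ of these directions within one such set, where $\Gamma_u/C\le N'\le\min\{u,\Gamma_u\}$.

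Let $H$ be their Gram matrix. By Lemma A.1(c) with radius $r/4$, any $\alpha\in\mathbb R^{N'}$ is interpolated by a function of squared norm at most $C\|\alpha\|^2/r$. The reproducing property gives
$$\|\alpha\|^4\le(C\|\alpha\|^2/r)\,\alpha^\top H\alpha,$$
so $H\succeq(r/C)I$. Points of $\mathcal D$ with these directions lose only a factor $\rho^2$. Repeating each point $\lfloor u/N'\rfloor$ times and using $ur/N'\ge\frac14$ yields
$$\gamma_u\ge\frac{N'}2\log\Big(1+\frac{ur}{CN'}\Big)\ge\Gamma_u/C.\qquad∎$$

**Lemma A.2.** If $m\ge\max\{T,C\ell\}$, then with probability at least $1-\delta/2$:

(a) For each $x\in\mathcal X$, the map $W\mapsto a(x;W)$ is a polynomial near $W_0$.

(b) For all $u\le T$ and $x_1,\dots,x_u\in\mathcal X$, $\ \log\det(I+\sum_ig(x_i)g(x_i)^\top)\le C\ell^2\Gamma_u$.

(c) For each $F\in\{f,c_1,\dots,c_K\}$, there is $\theta_F$ with $\|\theta_F\|\le C\ell$ and $\max_{x\in\mathcal X}|F(x)-\langle g(x),\theta_F\rangle|\le C\ell^{3/2}/\sqrt m$.

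*Proof.* Let $x,x'$ range over the directions of candidates. We use the Gaussian operator-norm bound and the Bernstein and Hanson–Wright inequalities [Vershynin, 2018]. Each application fails with probability at most $e^{-C'\ell}$, where $C'$ can be made large by enlarging the constants. There are at most $C(K+1)|\mathcal X|^2$ applications, so a union bound covers them all.

For a matrix $A$ independent of $q$, Hanson–Wright gives
$$|q^\top Aq-\operatorname{tr}A|\le C\ell\|A\|_F,\qquad\|A^\top q\|^2\le C\ell\|A\|_F^2.\tag{6}$$

**Part (a).** Put $V_l=W_0^{(l)}/\sqrt m$, so that $\|V_l\|\le3$. Given the earlier layers, $\|h^{(l)}\|^2/\|h^{(l-1)}\|^2$ is an average of $m$ independent subexponential variables with mean $\frac12$. Hence $2^{-l}\le\|h^{(l)}(x)\|\le3^l$. Almost surely on this event, no preactivation vanishes, which proves (a).

**Part (b).** Let $D_l(x)$ be the diagonal activation matrix. Since $\|h^{(l)}(x)-h^{(l)}(x')\|\le3^l\|x-x'\|$, the angle between these two vectors is at most $C\|x-x'\|$. A Gaussian row separates two vectors with probability equal to their angle divided by $\pi$. Bernstein's inequality thus gives
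$$\|D_l(x)-D_l(x')\|_F^2\le C(m\|x-x'\|+\ell).$$

Put $J_l=D_LV_LD_{L-1}\cdots V_{l+1}D_l$. By telescoping, $\|J_l(x)-J_l(x')\|_F^2$ obeys the same bound. Also $\|J_l\|_F^2\le Cm$. The $l$-th block of $g$ is $m^{-1/2}J_l^\top q\,(h^{(l-1)})^\top$. By (6),
$$\|g(x)\|^2\le C\ell,\qquad\|g(x)-g(x')\|^2\le C\ell(\|x-x'\|+\ell/m).$$

Fix $r$ and a partition into $N(r)$ cells. Choose one of the $\bar x_i$ in each occupied cell. Write $g(x_i)=g_i+g_i'$, where $g_i$ is $\|x_i\|$ times the gradient at the representative of its cell. The $g_i$ span a space of dimension at most $N(r)$, and $\|g_i'\|^2\le C\ell(r+\ell/m)$.

We have $g(x_i)g(x_i)^\top\preceq2g_ig_i^\top+2g_i'g_i'^\top$. Also $\log\det(I+A+B)\le\log\det(I+A)+\operatorname{tr}B$ for $A,B\succeq0$. So the log-determinant in (b) is at most
$$N(r)\log(1+Cu\ell)+C\ell(ur+u\ell/m)\le C\ell^2(N(r)+ur).$$
Take the infimum over $r$.

**Part (c).** We sample the representation in Lemma A.1(b), as in random-feature approximation [Rahimi and Recht, 2008], and then carry it through the upper layers.

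Let $w_j$ be the rows of $W_0^{(1)}$. Define
$$\psi_j=\psi(w_j)\mathbf 1\{\|\psi(w_j)\|\le\sqrt m\},\qquad A_1=D_1(x)\operatorname{diag}(\psi_j^\top\tilde x).$$
Truncation changes the mean in Lemma A.1(b) by at most $\mathbb E\|\psi\|^2/\sqrt m$. The variables $\|\psi_j\|^2/m$ lie in $[0,1]$ and have total mean at most $C$. Bernstein's inequality gives
$$|m^{-1}\operatorname{tr}A_1-F(x)|\le C\ell/\sqrt m,\qquad\sum_j\|\psi_j\|^2\le Cm\ell.\tag{7}$$

Let $\xi=(V_L\cdots V_2)^\top q$, with $\xi=q$ if $L=1$. Let $\theta_F$ vanish outside the first layer, where its $j$-th row is $2^{L-1}m^{-1/2}\xi_j\psi_j^\top$. By (6) and (7), $\|\theta_F\|^2\le C\ell^2$.

Define $A_l=D_l(x)V_lA_{l-1}V_l^\top$ for $l\ge2$. Direct substitution gives
$$\langle g(x),\theta_F\rangle=2^{L-1}m^{-1}q^\top A_Lq,\qquad\|A_l\|_F\le9^{l-1}\|A_1\|_F\le C\sqrt{m\ell}.$$

Given the earlier layers, $\operatorname{tr}A_l$ is the average of $m$ independent copies of
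$$\mathbf 1\{w^\top h^{(l-1)}\ge0\}\,w^\top A_{l-1}w,\qquad w\sim\mathcal N(0,I_m).$$
By the symmetry $w\mapsto-w$, this variable has mean $\frac12\operatorname{tr}A_{l-1}$. Its subexponential norm is at most $C(|\operatorname{tr}A_{l-1}|+\|A_{l-1}\|_F)\le C\sqrt m\|A_{l-1}\|_F$. Hence
$$|\operatorname{tr}A_l-\tfrac12\operatorname{tr}A_{l-1}|\le C\sqrt\ell\,\|A_{l-1}\|_F\le C\ell\sqrt m.$$
Finally, (6) gives $|q^\top A_Lq-\operatorname{tr}A_L|\le C\ell^{3/2}\sqrt m$. Combining these bounds with (7) proves (c). ∎

**Lemma A.3.** Suppose instance $i\in\{1,\dots,N\}$ differs from instance $0$ in one function, by at most $2\eta$, and only on $D_i$. Suppose the $D_i$ are disjoint and the noise is standard Gaussian. Stop the run by a rule that uses only the algorithm's random seed and past observations, and that never allows more than $u$ observations from $\bigcup_iD_i$. If the events $E_i$ are determined by the seed and the stopped observations, then
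$$\frac1N\sum_i|\mathbb P_i(E_i)-\mathbb P_0(E_i)|\le\eta\sqrt{u/N}.$$

*Proof.* Let $N_i$ count the stopped observations from $D_i$. By the chain rule, the Kullback–Leibler divergence from the stopped law under instance $0$ to that under instance $i$ is at most $2\eta^2\mathbb E_0N_i$. Pinsker's inequality bounds the $i$-th term by $\eta\sqrt{\mathbb E_0N_i}$. Now apply Jensen's inequality and $\sum_iN_i\le u$. ∎
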